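# A Logarithmic Window of Past Actions Closes the Duality Gap of Parametrized Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that must meet several requirements at once are commonly trained by solving a constrained reinforcement learning (RL) problem in the dual domain. The justification is that the problem has zero duality gap over all policies, and a small gap over parametrizations that can imitate every policy. Practical networks cannot do this, and their gap can stay constant until their size is nearly the number of states. We show that universal approximation is unnecessary once the network sees its own recent actions. Take any parametrization that keeps exploring, such as softmax or Gaussian policies, in any environment, fully observed or not. Its dual value is attained up to $\epsilon$ by one exactly feasible, time-invariant, feedforward policy whose input window is logarithmic in the horizon and in $1/\epsilon$. This policy consists of $m+1$ members of the original class, where $m$ is the number of constraints, and a random key of length nearly logarithmic in the number of states. It is obtained from dual descent with no further samples. The result follows from a more general one: every exploring recurrent policy can store its memory in its exploration noise at almost no change in value. The window is optimal in its dependence on the horizon, and the added size is optimal up to logarithmic factors.

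## 1 Introduction

An agent is rarely asked to maximize a single quantity. It has to finish a task while staying safe, saving energy, or remaining competent at other tasks. Constrained RL states these requirements explicitly, and primal-dual methods reduce it to a sequence of ordinary RL problems. Paternain, Chamon, Calvo-Fullana and Ribeiro [1] gave the standard justification for this reduction. They proved that the problem has zero duality gap, and that the dual value changes by $O(\epsilon)$ under an $\epsilon$-universal parametrization, one that approximates every policy at every state.

Universality is a severe requirement. With two actions and state space $\mathcal S$, a universal class must distinguish $2^{|\mathcal S|}$ deterministic policies, so it needs $|\mathcal S|$ bits of parameters. The discussion in [1] also points out that networks which output only a mean and a variance are not universal. Outside the universal regime, the dual value is the value of a lottery over networks, and no single network need come close to it. The stationary policy that imitates the lottery depends on ratios of occupation densities, which can be exponentially more complex than the networks being mixed.

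Many deployed policies, however, receive a short stack of recent observations and actions. We show that this input is enough to restore duality. With $H$ the effective horizon, and for a fixed exploration level and Slater margin, we prove the following.

1. Every exploring recurrent policy with $b$ bits of memory is matched to accuracy $\epsilon$, in all $m+1$ values, by a feedforward policy with a window of length $O(b+\log(mH/\epsilon))$. Nothing is assumed about the environment.
2. For every exploring parametrization, a feasible policy with a window of length $O(\log(mH/\epsilon))$ attains the dual value up to $\epsilon$. It uses $m+1$ parameter vectors and $\tilde O(\min\{\log|\mathcal S|,H\})$ further bits. The bound has no approximation error term, and dual descent finds such a policy.
3. Exploration cannot be dropped, and neither the window nor the size can be reduced substantially. Without a window, the gap can persist up to network size of order $|\mathcal S|/\log|\mathcal S|$.

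### 1.1 Related Work

Duality for constrained Markov decision processes is classical [2]. The work closest to ours falls into four groups.

**Duality for restricted policies.** Besides universal classes [1], zero gap is known for deterministic policies in atomless models [3, 4]. These results range over all measurable maps and give no bound on network size.

**Recovering a policy from the dual.** One can draw a dual iterate at the start of each episode [5], after reducing the support to $m+1$ points [6], or keep updating the multipliers during execution [7]. Both approaches give the agent an internal state. Last-iterate methods return one stationary policy, but they are tabular or pay an approximation error [8, 9, 10].

**Finite windows.** Window policies are near-optimal under filter stability or observability [11, 12], and Zaccaria et al. [13] extend this to constrained problems. These assumptions make the distant past irrelevant, whereas our policies carry it forward. Short windows suffice for average prediction without mixing [14], but control also requires that errors not compound. External memories [15, 16] add write actions to the problem. We add none.

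**Hiding information in randomness.** Our encoder borrows from language model watermarking. Hashing earlier outputs to steer later ones appears in [17], doing so without changing the output law in [18], and embedding messages or masked codewords in [19, 20, 21]. Related schemes let an RL agent signal to an observer [22, 23]. In our setting the reader is the agent itself. It has no clock, it must keep rewriting the message, and its values must be preserved for one frozen key with no cryptographic assumption. Our analysis uses the principle that a small state cannot retain a long random string, which is familiar from space-bounded pseudorandomness [24].

## 2 Parametrized Constrained Reinforcement Learning

Consider a controlled Markov process with states $s_t\in\mathcal S$ and actions $a_t\in\mathcal A$. The agent sees $o_t=\phi(s_t)$. All spaces are standard Borel and all maps are measurable. The choice $\phi(s)=s$ gives the setting of [1]. Other choices describe features, state aggregation and partial observation, since observation noise can be included in the state.

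For rewards $r_0,\dots,r_m:\mathcal S\times\mathcal A\to[0,1]$ with $m\ge1$, and $\gamma\in(0,1)$, write

$$V_i(\pi)\triangleq(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\in[0,1],\qquad H\triangleq\frac1{1-\gamma}.$$

Given policies $\pi_\theta(\cdot\,|\,o)$ and specifications $c_i\in[0,1]$, the parametrized problem and its dual are

$$P_\theta^\star\triangleq\sup_\theta\ V_0(\pi_\theta)\quad\text{subject to}\quad V_i(\pi_\theta)\ge c_i,\ \ i=1,\dots,m, \tag{PI}$$

$$D_\theta^\star\triangleq\inf_{\lambda\in\mathbb R_+^m}\ \sup_\theta\ V_0(\pi_\theta)+\sum_{i=1}^m\lambda_i\big(V_i(\pi_\theta)-c_i\big). \tag{DI}$$

The duality gap is $D_\theta^\star-P_\theta^\star$, and it is defined in the same way for any class of policies. We say that Slater's condition holds with margin $\xi\in(0,1]$ if some convex combination $v$ of the vectors $(V_0(\pi_\theta),\dots,V_m(\pi_\theta))$ has $v_i\ge c_i+\xi$ for all $i\ge1$.

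We compare two kinds of policies.

- A *controller with $b$ bits* has a memory $z_t\in\{0,1\}^b$ and acts by $z_0\sim\mu(\cdot\,|\,o_0)$, $a_t\sim q(z_t,o_t)$, $z_{t+1}=F(z_t,o_t,a_t)$. Finite-precision recurrent networks are controllers. So is a lottery over $2^b$ policies $\pi_\theta$, for which $z_t$ is constant.
- A *$k$-window policy* draws $a_t$ from one fixed function of $(o_{t-k},a_{t-k},\dots,a_{t-1},o_t)$, with blanks at negative times. It has no internal state and no clock, and its random draws at different steps are independent.

The environment enters our bounds through a single number, which affects only the length of the key. It has *state size* at most $\beta\in[0,\infty]$ if there are probability measures $\nu_t$ such that, under every history-dependent policy, the law of $s_t$ is at most $2^\beta\nu_t$. The value $\beta=\infty$ imposes no condition. Thus $2^\beta$ is a state version of the coverability coefficient of [25]. One can take $\beta=\log_2|\mathcal S|$ for finite $\mathcal S$, and $\beta=\log_2(\operatorname{vol}(\mathcal S)\sup p)$ for a bounded transition density $p$ on a compact set.

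## 3 Exploration Noise Can Carry the Memory of a Policy

A window policy could remember a bit by spelling it out in its actions, but one inappropriate action may cost the whole return. It could perturb its actions only slightly, but then the usual bound on the loss is $H$ times the perturbation. We instead make perturbations of constant size and arrange for their effects to cancel. This requires some randomness in the policy.

**Definition 1.** A family of action distributions is *$\kappa$-exploring*, for $\kappa\in(0,1/2]$, if there is a map $\chi:\mathcal A\to\{0,1\}$ with the following property. For every $n\ge1$, each $q$ in the family has *variants* $q^{u,v}$, indexed by $u\in\{0,1\}$ and $v\in\{0,1\}^n$, such that for uniform $(u,v)$ and $\bar q=\mathbb E\,q^{u,v}$,

$$\text{(i) }\|\bar q-q\|_{\rm TV}\le2^{-n/2},\qquad \text{(ii) }\kappa\le\bar q(\chi=1)\le1-\kappa,\qquad \text{(iii) }\mathbb E\,q^{u,v}(\chi=u)\ge\tfrac12+\kappa .$$

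A controller or a parametrization is $\kappa$-exploring if the family of its outputs is.

Letting $n\to\infty$ shows that $q$ itself satisfies (ii). The usual output layers qualify, and their variants are of the same type.

**Lemma 1.** (a) Any family with $\kappa\le q(\chi=1)\le1-\kappa$ for some fixed $\chi$ is $\kappa$-exploring. This includes softmax policies with bounded logits.

(b) Gaussians with diagonal covariance, whose first coordinate has mean at most $B$ standard deviations from zero, are $\kappa$-exploring for some $\kappa=\kappa(B)>0$. Their variants can be taken Gaussian, with standard deviations at least $4/5$ of the original ones.

The lemmas are proved in Appendix A. We can now state the main result.

**Theorem 1.** Let $\pi$ be a $\kappa$-exploring controller with $b$ bits, let $\beta\in[0,\infty]$ and let $\epsilon\in(0,1)$. For a sufficiently large absolute constant $C$, set

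$$n=\Big\lceil\frac{C}{\kappa^{2}}\Big(b+\log\frac{(m+1)H}{\kappa\epsilon}\Big)\Big\rceil,\qquad T=\Big\lceil H\log\frac{2(m+1)}{\epsilon^2}\Big\rceil,$$

and let $\Lambda$ be the least positive even integer with $\Lambda\ge\min\{b+\beta,\,nT\}$. From $\pi$ and these numbers alone one can construct $4n$-window policies $\pi_G$, indexed by keys $G$ of $O(n^3\Lambda)$ bits, with the following properties.

(a) In every environment of state size at most $\beta$, and for any rewards, a uniformly drawn key satisfies, with probability at least $1-\epsilon$,

$$\max_{0\le i\le m}|V_i(\pi_G)-V_i(\pi)|\le\epsilon .$$

(b) From time $2n$ on, $\pi_G$ outputs a distribution $q(z,o_t)$ or one of its variants. Selecting it takes at most $4n$ calls to $F$ and $\Lambda\operatorname{poly}(n)$ bit operations. Before time $2n$ it outputs a mixture of such distributions, with one component for each point in the support of $\mu(\cdot\,|\,o_0)$.

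The key is drawn once and then frozen among the weights. The values in (a) are not averaged over keys. Averaging would only produce another lottery.

*Proof.* We first build a policy that has a memory and a clock and writes its memory into its actions. We show that writing barely changes the values. We then show that the memory and the clock can be read back from the window.

**Step 1: the code and the key.** We use the following standard code.

**Lemma 2.** There is an absolute constant $C_1\ge2$ such that, for $n\ge C_1\kappa^{-2}(b+1)$, there are maps $\mathrm{Enc}:\{0,1\}^b\to\{0,1\}^n$ and $\mathrm{Dec}:\{0,1\}^n\to\{0,1\}^b\cup\{\bot\}$, computable in time $\operatorname{poly}(n)$, with the following properties. Let $\delta_0=2e^{-\kappa^2n/C_1}$.

(a) If each bit of a random word $R$ agrees with $\mathrm{Enc}(z)$ with probability at least $\frac12+\kappa$ given the preceding bits, then $\Pr(\mathrm{Dec}(R)\ne z)\le\delta_0$.

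(b) If $R$ is uniform, then $\Pr(\mathrm{Dec}(R)\ne\bot)\le\delta_0$.

A *mask* is a sequence $(g_l,v_l)_{l=0}^{n-1}$ with $g_l\in\{0,1\}$ and $v_l\in\{0,1\}^n$. It has $M=n(n+1)$ bits, and we identify masks with the field of $2^M$ elements. Put $I=(2n+1)\Lambda$. The key $G$ is a uniformly random polynomial of degree less than $I$ over this field. Padding inputs with zeros, we regard it as a map from $\{0,1\}^n$ to masks. Its values at any $I$ distinct points are independent and uniform. Let $g(x)\in\{0,1\}^n$ collect the bits $g_l$ of $G(x)$.

**Step 2: writing.** Let $x_t=\chi(a_t)$ and $X_\tau=(x_\tau,\dots,x_{\tau+n-1})$. Divide time into blocks of length $2n$. The *clocked policy* $\hat\pi_G$ maintains $z_t$ exactly as $\pi$ does. In the block starting at $\tau=2nj$ it acts as follows.

- For the first $n$ steps it draws $a_t\sim q(z_t,o_t)$.
- It then computes $(g_l,v_l)_l=G(X_\tau)$. At time $t=\tau+n+l$, for $0\le l<n$, it draws

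$$a_t\sim q(z_t,o_t)^{u_l,v_l},\qquad u_l=g_l\oplus\mathrm{Enc}(z_\tau)_l .$$

For fixed $G$, the pairs $Y_j=(s_{2nj},z_{2nj})$ form a Markov chain.

The *ideal process* is defined in the same way, except that each block uses a fresh uniform mask. In it, $(u_l,v_l)$ is uniform and independent of the past, so each action has conditional law $q$ or $\bar q$. This has two consequences. By (i), the first $T$ steps of the ideal process and of $\pi$ are within $T2^{-n/2}$ in total variation. By (ii), each $x_t$ takes either value with conditional probability at most $1-\kappa$. Hence, in the ideal process started from any $Y_0$,

$$\Pr(X_\tau=x)\le e^{-\kappa n}\ \text{ for all }x,\qquad \Pr(X_\tau=X_{\tau'})\le e^{-\kappa n}\ \text{ for }\tau'<\tau. \tag{1}$$

The second bound holds even if the two words overlap, because each bit of $X_\tau$ must equal a bit drawn before it.

**Step 3: decoupling the state from the key.** The difficulty is that $G$ is reused, so the law of $Y_j$ depends on it. We claim that, for $2nj<T$, there is a probability measure $\psi_j$ that does not depend on $G$ and satisfies

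$$\text{law of }Y_j\text{ under }\hat\pi_G\ \le\ 2^\Lambda\psi_j\quad\text{for every }G. \tag{2}$$

If $\Lambda\ge b+\beta$, take the product of $\nu_{2nj}$ and the uniform measure on $\{0,1\}^b$. Otherwise $\Lambda\ge nT$. A fresh mask equals $G(X_\tau)$ with probability $2^{-M}$, so the one-block kernel of $\hat\pi_G$ is at most $2^M$ times the ideal one. Since $Mj\le nT$, the ideal law of $Y_j$ satisfies (2).

Now suppose that functions $h_G$ satisfy $\mathbb E_G|h_G(y)|^\Lambda\le\delta^\Lambda$ for every fixed $y$. Jensen's inequality and (2) give

$$\mathbb E_G\,\mathbb E_{\hat\pi_G}|h_G(Y_j)|\le\Big(2^\Lambda\int\mathbb E_G|h_G(y)|^\Lambda\,\psi_j(dy)\Big)^{1/\Lambda}\le2\delta. \tag{3}$$

It therefore suffices to bound $\Lambda$-th moments at a fixed starting point.

**Step 4: writing preserves the values.** Fix $i$ and let $U=(1-\gamma)\sum_{t<T}\gamma^tr_i(s_t,a_t)$. Let hybrid $j$ be the process that uses $G$ in blocks $0,\dots,j-1$ and fresh masks afterwards.

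Let $P_y$ be the law of $X_{2nj}$ given $Y_j=y$. Let $f_y(x,w)\in[0,1]$ be the expected part of $U$ collected from time $2nj$ on, given $Y_j=y$ and $X_{2nj}=x$, when block $j$ uses the mask $w$ and later blocks use fresh masks. Neither $P_y$ nor $f_y$ depends on $G$. The expectations of $U$ under hybrids $j+1$ and $j$ differ by $\mathbb E_{\hat\pi_G}h_G(Y_j)$, where

$$h_G(y)=\sum_xP_y(x)\Big[f_y(x,G(x))-2^{-M}\sum_wf_y(x,w)\Big].$$

Since $\Lambda$ is even and at most $I$, the moment $\mathbb E_G|h_G(y)|^\Lambda$ is the same as if all the $G(x)$ were independent. In that case the summands are independent and centered, with ranges of length at most $P_y(x)$. By (1), $S\triangleq\sum_xP_y(x)^2\le e^{-\kappa n}$. Hoeffding's inequality gives the tail bound $2e^{-2t^2/S}$, and integrating it yields

$$\mathbb E_G|h_G(y)|^\Lambda\le2\,(\Lambda/2)!\,(S/2)^{\Lambda/2}\le(\Lambda e^{-\kappa n})^{\Lambda/2}.$$

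Applying (3) and summing over the at most $T$ blocks that start before time $T$,

$$\mathbb E_G\big|\mathbb E_{\hat\pi_G}U-\mathbb E_{\rm ideal}U\big|\le2T\sqrt{\Lambda e^{-\kappa n}}. \tag{4}$$

**Step 5: reading.** For every $\tau\ge0$ define $R_\tau=X_{\tau+n}\oplus g(X_\tau)$. Call block $j$ *misread* if $\mathrm{Dec}(R_{2nj})\ne z_{2nj}$, or if $\mathrm{Dec}(R_{2nj+\tau})\ne\bot$ for some $0<\tau<2n$. This event involves only blocks $j$ and $j+1$. Let $e_G(y)$ be its probability under $\hat\pi_G$ given $Y_j=y$. We claim that

$$\mathbb E_G\,e_G(y)^\Lambda\le\delta_1^\Lambda,\qquad\delta_1\triangleq2n\delta_0+(2n+1)Ie^{-\kappa n}. \tag{5}$$

The left side is the probability that $\Lambda$ two-block runs from $y$, which share $G$ and are otherwise independent, are all misread. Count time from the start of each run. Generating a run queries $G$ at $X_0$ and $X_{2n}$, and checking it then queries $G$ at $X_1,\dots,X_{2n-1}$. There are at most $I$ queries in total. So the answer at each new point is uniform and independent of everything before it. Adaptivity does not affect this, since any prescribed answers at $d\le I$ distinct points have probability $2^{-Md}$.

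Condition on the earlier runs and their answers. Couple the next run with an experiment in which all its $2n+1$ queries receive fresh uniform answers. The two agree unless a query repeats a point already queried in this run or an earlier one. The trajectory of the experiment is ideal, so by (1) a repetition has probability at most $(2n+1)Ie^{-\kappa n}$.

In the experiment, $R_\tau$ is uniform for $0<\tau<2n$. Bit $l$ of $R_0$ equals $\mathrm{Enc}(z_0)_l$ exactly when $x_{n+l}=u_l$, which has conditional probability at least $\frac12+\kappa$ by (iii). By Lemma 2 the experiment is misread with probability at most $2n\delta_0$. Each run is therefore misread with conditional probability at most $\delta_1$, which proves (5). By (3),

$$\mathbb E_G\Pr\nolimits_{\hat\pi_G}(\text{some block starting before }T\text{ is misread})\le2T\delta_1. \tag{6}$$

**Step 6: the window policy.** Define $\pi_G$ by two rules.

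- If the blanks show that $t<2n$, the window contains the entire history. Play the conditional law of $a_t$ under $\hat\pi_G$ given that history, as in Kuhn's theorem [26]. This is a mixture over $z_0$, with weights proportional to $\mu(z_0|o_0)$ times the likelihood of the past actions. The weights do not involve the dynamics.
- Otherwise, compute $\mathrm{Dec}(R_\tau)$ for all $\tau\ge0$ with $t-4n<\tau\le t-2n$. If exactly one result differs from $\bot$, take it as $z_\tau$ and apply $F$ along the window to obtain $z_{\tau+2n}$ and $z_t$. Then act as $\hat\pi_G$ does in a block starting at $\tau+2n$. In all other cases play $q(0,o_t)$.

These rules use only the window and relative positions within it, and they give (b).

The first $2n$ steps have the same law under $\pi_G$ and $\hat\pi_G$. For $t\ge2n$, exactly one candidate $\tau$ is a multiple of $2n$. Hence, if no block starting before $T$ is misread, the two policies prescribe the same distribution at every time $2n\le t<T$. Coupling them until they first disagree, (6) bounds the expected total variation distance between their first $T$ steps.

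Rewards from time $T$ on contribute a number in $[0,\gamma^T]$ to each value. Combining this with Step 2, (4) and (6),

$$\mathbb E_G|V_i(\pi_G)-V_i(\pi)|\le\gamma^T+T2^{-n/2}+2T\sqrt{\Lambda e^{-\kappa n}}+2T\delta_1 .$$

The first term is at most $\epsilon^2/(2(m+1))$. Since $\Lambda\le nT+2$, the others sum to $O(n^3T^2)\,e^{-\kappa^2n/C_1}$. This is also at most $\epsilon^2/(2(m+1))$ when $C$ is large enough. Summing over $i$ and applying Markov's inequality proves (a). ∎

Theorem 1 says that an exploring agent loses nothing by replacing recurrence with frame stacking. In finite models it gives a window bound that needs no filter stability.

**Corollary 1.** Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Every history-dependent policy that always gives each action probability at least $\alpha>0$ is matched within $\epsilon$, in all $m+1$ values, by a $k$-window policy with

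$$k=O\Big(\alpha^{-2}\,m\,|\mathcal S|\,\log\frac{H}{\alpha\epsilon}\Big).$$

The error thus decays exponentially in the window, at a rate that depends on neither the kernels nor $\gamma$. The bounds of [11, 12, 13] also cover policies that do not explore, but they restrict the environment.

## 4 Universal approximation is not needed to close the gap

The dual value $D_\theta^\star$ is approached by lotteries over $m+1$ policies. Such a lottery is a controller with $\lceil\log_2(m+1)\rceil$ bits, so Theorem 1 applies to it.

**Theorem 2.** Let $\pi_\theta$ be any $\kappa$-exploring parametrization for which Slater's condition holds with margin $\xi$, and let $\epsilon\in(0,1)$. There is a $k$-window policy $\pi$ with

$$V_i(\pi)\ge c_i\ \ (i=1,\dots,m),\qquad V_0(\pi)\ge D_\theta^\star-\epsilon,\qquad k=O\Big(\kappa^{-2}\log\frac{mH}{\kappa\xi\epsilon}\Big).$$

It is specified by $m+1$ parameter vectors, $m+1$ weights, and a key of $\min\{1+\beta,H\}\operatorname{poly}(k)$ bits.

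The class may be arbitrarily far from universal, and (PI) may even be infeasible. The theorem also covers problems whose gap remains positive over all memoryless policies. Examples are coarse state aggregation, and constraints imposed under different dynamics, where the model is drawn at time zero and hidden from the agent.

For Gaussian parametrizations, the policy is Gaussian from time $2n$ on. It can be made Gaussian at all times when $o_0$ has a density. Round $o_0$ finely enough that two independent copies coincide with probability at most $\varrho$. Let $z_0$ be a pairwise independent hash of the rounded value, with the lottery as its marginal. Each $V_i$ then changes by a centered variable of variance at most $\varrho$, so some fixed hash changes every value by at most $\sqrt{(m+1)\varrho}$. For small $\varrho$ this fits in the margin left in the proof of Theorem 2. Now $\mu(\cdot\,|\,o_0)$ is a point mass, so no mixture appears in Theorem 1(b). This covers the mean-and-variance networks that [1] left outside its theory.

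Theorem 2 compares the dual of one class with the primal of a slightly larger class. It also bounds the duality gaps of the classes themselves. Let $\mathcal A$ be finite with $|\mathcal A|\ge2$, and let observations be bit strings. We model a finite-precision network as a Boolean circuit of fan-in two that outputs the action probabilities in binary. Its size counts gates, outputs and the inputs it reads. Let $\mathcal N(N,k,\alpha)$ be the class of $k$-window policies of size at most $N$ that give each action probability at least $\alpha$.

**Corollary 2.** Let $N\ge\min\{\beta,H\}$ and $\alpha>0$, and suppose that Slater's condition holds with margin $\xi$ for $\mathcal N(N,0,\alpha)$. For every integer $J\ge1$ there are $\kappa\le\alpha/(2J)$ and integers $A,\ell\le\operatorname{poly}(m,J,1/\alpha,\log(H/\xi))$ such that the primal and dual values of the nested classes $\mathcal N_j=\mathcal N(A^jN,\,j\ell,\,\alpha-j\kappa)$ satisfy

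$$\sum_{j=1}^J\big(D_j^\star-P_j^\star\big)\le2 .$$

In particular, at least half of these classes have duality gap at most $4/J$. For fixed $J,m,\alpha,\xi$, all of them have size $N\operatorname{polylog}(H)$, and $N$ may be as small as $\log_2|\mathcal S|$. Their gaps are small even when all their values are far below the unparametrized optimum.

## 5 Recovering a Single Policy from Dual Descent

The convergence theorem of [1] concerns the values of the dual function. The policies produced along the way need not become feasible [7]. We now obtain a feasible policy from the same iteration, under the same assumption on the RL solver and without universality. As in [1], the constraint values of the iterates are taken to be available.

**Assumption 1.** There is $\delta\in[0,1]$ such that, for every $\lambda\in\mathbb R_+^m$, the solver returns a parameter that maximizes $V_0(\pi_\theta)+\sum_i\lambda_iV_i(\pi_\theta)$ within $\delta$.

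**Algorithm 1.** Set $\Delta=\xi\epsilon/4$, $\eta=\epsilon/m$, $K=\lceil24/(\eta\Delta^2)\rceil$ and $\lambda^0=0$.

1. For $j=0,\dots,K-1$, obtain $\theta_j$ from the solver at $\lambda^j$ and set
$$\lambda_i^{j+1}=\big[\lambda_i^j-\eta\,(V_i(\pi_{\theta_j})-c_i-\Delta)\big]_+ .$$
2. By linear programming, replace the uniform lottery over the $\theta_j$ with a lottery over at most $m+1$ of them whose values are all at least as large.
3. Draw a key and return the policy $\pi_G$ that Theorem 1 gives for this lottery at accuracy $\Delta/2$.

**Theorem 3.** Under the hypotheses of Theorem 2 and Assumption 1, Algorithm 1 returns a policy with the window and key length of Theorem 2. With probability at least $1-\epsilon$, this policy is feasible and satisfies $V_0(\pi_G)\ge D_\theta^\star-\delta-\epsilon$.

Steps 1 and 2 are standard [5, 6]. Step 3 uses no samples, model or density estimates. If no bound on the state size is known, one takes $\beta=\infty$.

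## 6 Example: A Corridor That Erases Memory

One navigation task shows that each ingredient above is needed. There are two actions. At time $0$ the agent names one of two goals through $a_0$. It then walks for $W$ steps along a featureless corridor, and at the exit it names a goal again through $a_{W+1}$. It is absorbed at that goal if $a_{W+1}=a_0$ and the word $(a_1,\dots,a_W)$ avoids a set $\mathcal B$ of unsafe words. Otherwise it is absorbed at a failure state.

The state records the actions taken so far, so there are at most $2^{W+3}$ states. The agent sees only whether it is at the start, in the corridor, at the exit or absorbed. The reward $r_j$ is the indicator of goal $j$, for $j=0,1$. If $p_j$ is the probability of reaching goal $j$, then $V_j=\gamma^{W+2}p_j$. The constraint is $p_1\ge0.4$. The next theorem uses this task and small variations of it.

**Theorem 4.** There are absolute constants $c,N_*,H_*>0$ such that the following holds for $H\ge H_*$ and $\alpha\le1/128$. In each case below there is a problem with one constraint, and a parametrization consisting of two policies with Slater margin $1/4$, such that every feasible policy of the stated class has $V_0\le D_\theta^\star-1/8$.

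(a) *Short windows.* The class is all $k$-window policies, where $1\le k\le\log_2H-3\log_2\log_2H$.

(b) *Small networks.* The class is $\mathcal N(N,k,\alpha)$, where $N\ge N_*$, $k\ge1$ and $Nk\log(N+k)\le c\min\{\beta,H\}$. There are at most $2^\beta$ states.

(c) *No window.* The class is $\mathcal N(N,0,\alpha)$, simultaneously for all $N_*\le N\le c2^d/d$. The problem is fully observed and has $2^d+4$ states.

(d) *No exploration.* The class is all $k$-window policies, where $1\le k\le H/2-2$.

The two policies are $1/128$-exploring in (a)–(c) and deterministic in (d). Each class contains them, and so has duality gap at least $1/8$.

By (a), the window needed in Theorem 2 is $\Theta(\log H)$ when the other parameters are fixed. By (b), with such a window the added size $\min\{\beta,H\}$ is necessary up to logarithmic factors. Part (c) and Corollary 2 give an exponential separation: the gap closes at size $\tilde O(\log|\mathcal S|)$ with past actions, and may need size $\tilde\Omega(|\mathcal S|)$ without them.

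## 7 Discussion

The duality theory of [1] rests on the convexity of the set of occupation measures, and it reaches parametrized policies by approximating that whole set. We have shown that a parametrized class can become nearly convex for a different reason. If its policies explore and see a logarithmic number of their own actions, a slightly larger network reproduces the values of any lottery over them. Expressive power then determines how large the dual value is, while attaining that value costs little.

The results have limits. The constants are not optimized, and our $\kappa(B)$ for Gaussians decays exponentially in $B^2$. Corollary 2 controls most sizes along a sequence, and makes no claim about one prescribed size. Feasibility holds in expectation, as in (PI), so a policy that imitates a lottery keeps the lottery's variation between episodes. Finally, our policies are assembled from the dual iterates. Whether gradient training of a window network discovers a comparable use of its own noise remains open.

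## A Proofs

**Proof of Lemma 1.** (a) Ignore $v$, and obtain $q^{u,v}$ by moving mass $\kappa$ to the set $\{\chi=u\}$:

$$q^{u,v}=q+\kappa\big[q(\cdot\,|\,\chi=u)-q(\cdot\,|\,\chi=1-u)\big].$$

This is a probability measure, $\bar q=q$, and (iii) holds with equality.

(b) Let the first coordinate have mean $\sigma w$ and standard deviation $\sigma$, with $|w|\le B$. Let $\chi$ indicate that this coordinate is positive. Let $Q$ be the quantile function of $|Z|$ for a standard normal $Z$. Read $v$ as an integer and choose $\zeta_v\in[Q(v2^{-n}),\,Q(v2^{-n})+2^{-n}]$. In $q^{u,v}$, give the first coordinate mean $\sigma w+\frac35\sigma(2u-1)\zeta_v$ and standard deviation $\frac45\sigma$. Leave the other coordinates unchanged.

If $\zeta_v$ were replaced by $Q(U)$ with $U$ uniform on $[0,1)$, the average would be exactly $q$. Couple the two by $v=\lfloor2^nU\rfloor$. Telescoping over the cells and applying Cauchy–Schwarz,

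$$\mathbb E|Q(U)-\zeta_v|\le\int_{1-2^{-n}}^1Q+2^{-n}\le2\cdot2^{-n/2}.$$

Changing $\zeta_v$ by $t$ moves the Gaussian by at most $3|t|/(4\sqrt{2\pi})\le|t|/2$ in total variation. This gives (i).

At least a quarter of the indices have $v2^{-n}\in[\frac12,\frac34]$, and these have $\zeta_v\in[\frac12,2]$. For them, each value of $\chi$ has probability at least $\Phi(-\frac54B-\frac32)$, where $\Phi$ is the normal distribution function. This gives (ii). Finally,

$$\mathbb E\,q^{u,v}(\chi=u)=\tfrac12+\tfrac12\,\mathbb E_v\big[\Phi(\tfrac54w+\tfrac34\zeta_v)-\Phi(\tfrac54w-\tfrac34\zeta_v)\big].$$

Every bracket is nonnegative, and on the same quarter it is bounded below by a positive function of $B$. This gives (iii). ∎

**Proof of Lemma 2.** We use asymptotically good binary codes [27] in the following form, where all lengths are obtained by padding. There is an absolute $\omega\in(0,1)$ such that, whenever $b+1\le\omega n_2$, some code of length $n_2$ with $2^b$ words can be encoded, and decoded from $\omega n_2$ errors, in polynomial time.

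Put $n_1=\lceil\kappa^{-2}\log(2/\omega)\rceil$ and $n_2=\lfloor n/n_1\rfloor$. The map $\mathrm{Enc}$ applies this code, repeats each bit $n_1$ times and pads with zeros. The map $\mathrm{Dec}$ takes majorities and decodes. It returns the result $z$ if $R$ agrees with $\mathrm{Enc}(z)$ in at least $(1+\kappa)n/2$ positions, and returns $\bot$ otherwise.

In case (a), apply the Azuma–Hoeffding inequality three times. Each majority is wrong with conditional probability at most $e^{-2\kappa^2n_1}\le\omega/2$. More than $\omega n_2$ majorities are wrong with probability at most $e^{-\omega^2n_2/2}$. The agreement with the true codeword is too small with probability at most $e^{-\kappa^2n/2}$.

In case (b), some codeword passes the agreement test with probability at most $2^be^{-\kappa^2n/2}$. Both claims follow for large $C_1$. ∎

**Proof of Corollary 1.** Associate with each history-dependent policy whose probabilities are at least $\alpha$ its vector of values from all initial states. This is a point of $[0,1]^{(m+1)|\mathcal S|}$. Partition the cube into cells of side at most $\epsilon'=\epsilon/(2H)$, and choose a representative policy in each occupied cell.

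Define a controller whose memory is a cell, starting from the cell of the given policy. It plays the first step of the representative. After $(o,a)$ it moves to the cell of the representative's continuation, which is again a policy with probabilities at least $\alpha$.

Let $E$ be the largest difference between a value of the controller from $(s,z)$ and the corresponding value of the representative of $z$ from $s$. Expanding both by one step gives $E\le\gamma(E+\epsilon')$. The controller is therefore within $E+\epsilon'\le H\epsilon'=\epsilon/2$ of the given policy. It is $\alpha$-exploring and has $(m+1)|\mathcal S|\lceil\log_2(2H/\epsilon)\rceil$ bits. Apply Theorem 1 at accuracy $\epsilon/2$. ∎

**Proof of Theorem 2.** Let $\mathcal C$ be the convex hull of the value vectors of the $\pi_\theta$. Maximizing the Lagrangian over $\mathcal C$ gives the same dual function as in (DI). Strong duality for convex programs under Slater's condition therefore yields

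$$D_\theta^\star=\sup\{v_0:\ v\in\mathcal C,\ v_i\ge c_i\ \text{for }i\ge1\}\in[0,1]. \tag{7}$$

Take a feasible $v$ within $\epsilon/3$ of the supremum, and mix in the Slater point with weight $\epsilon/3$. The result is a finite lottery with objective at least $D_\theta^\star-2\epsilon/3$ and slack at least $\xi\epsilon/3$ in every constraint.

Maximize the objective over the weights of this lottery, subject to the same slacks. This linear program has $m+1$ constraints besides nonnegativity, so it has an optimal solution with at most $m+1$ nonzero weights. Apply Theorem 1 to that lottery, with $b=\lceil\log_2(m+1)\rceil$ and accuracy $\xi\epsilon/6$. All the required inequalities then hold with $\xi\epsilon/6$ to spare. The key length follows from $b\le n$ and $T=O(Hn)$. ∎

**Proof of Corollary 2.** Let $\kappa$ be the power of two in $(\alpha/(4J),\alpha/(2J)]$. Fix two actions $a^0,a^1$, let $\chi$ be the indicator of $a^1$, and form variants by moving mass $\kappa$ from $a^{1-u}$ to $a^u$. These variants satisfy Definition 1 and lower the least action probability by at most $\kappa$. Let $\ell=4n$ be the window of Theorem 2 for $\epsilon=1/J$. It depends on neither $\beta$ nor the circuit size.

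Fix $j<J$ and choose $m+1$ circuits of $\mathcal N_j$ as in the proof of Theorem 2. Together they read at most $(m+1)A^jN$ bits of the window. Append shift registers holding these bits to the state and the observation. The circuits become memoryless, and the state size grows by at most $(m+1)J\ell A^jN$. Since $N\ge\min\{\beta,H\}$, we get $\Lambda\le A^jN\operatorname{poly}(m,J,n)$. The resulting policy has window at most $(j+1)\ell$ in the original problem and probabilities at least $\alpha-(j+1)\kappa$.

This policy evaluates each of the $m+1$ circuits $O(n)$ times. Only the mixture weights of the first $2n$ steps need rounding. The likelihoods in these weights are at least $\kappa^{2n}$, so $\operatorname{poly}(n)$ bits of precision give total variation error at most $\xi\epsilon/(12n)$ per step. The spare margin absorbs this error, and rounding the weights preserves the lower bound on the probabilities.

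The policy is thus a circuit of size $A^jN\operatorname{poly}(m,J,n)$. Taking $A$ to be this polynomial gives $P_{j+1}^\star\ge D_j^\star-1/J$. Hence

$$\sum_{j=1}^J(D_j^\star-P_j^\star)\le\sum_{j=1}^J(D_j^\star-D_{j-1}^\star)+1\le2,$$

where the last step uses (7). ∎

**Proof of Theorem 3.** Let $D'$ be the dual value for the specifications $c_i+\Delta$. Mixing in the Slater point with weight $\Delta/\xi$ in (7) shows that $D'\ge\max\{0,\,D_\theta^\star-\epsilon/4\}$.

Let $y_i^j=V_i(\pi_{\theta_j})-c_i-\Delta$, so that $\|y^j\|^2\le m$. Assumption 1 gives $V_0(\pi_{\theta_j})+\langle\lambda^j,y^j\rangle\ge D'-\delta$. For any $\lambda\ge0$, nonexpansiveness of the projection gives

$$\|\lambda^{j+1}-\lambda\|^2\le\|\lambda^j-\lambda\|^2-2\eta\langle\lambda^j-\lambda,y^j\rangle+\eta^2m.$$

Summing over $j$ and writing bars for averages over the iterates,

$$\bar V_0+\langle\lambda,\bar y\rangle\ge D'-\delta-\frac{\|\lambda\|^2}{2\eta K}-\frac\epsilon2 .$$

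At $\lambda=0$ this yields $\bar V_0\ge D_\theta^\star-\delta-3\epsilon/4$. Now take $\lambda$ to be $\sqrt{6\eta K}$ times the $i$-th unit vector. Since $\bar V_0+\delta+\epsilon/2\le3$ and $D'\ge0$, we obtain $\bar y_i\ge-\sqrt{6/(\eta K)}\ge-\Delta/2$. The uniform lottery therefore has slack at least $\Delta/2$ in the original constraints.

Step 2 is possible by the linear programming argument in the proof of Theorem 2. With probability at least $1-\Delta/2\ge1-\epsilon$, Step 3 changes each value by at most $\Delta/2\le\epsilon/8$. ∎

**Proof of Theorem 4.** We always take $W+2\le H/2$, so that $\gamma^{W+2}\ge1/2$. In (a)–(c), the policy $\pi^j$ tosses a fair coin in the corridor and plays $j$ with probability $127/128$ elsewhere. If $\mathcal B$ has uniform measure at most $0.01$, then $p_j(\pi^j)\ge0.97$. Thus $\pi^1$ gives the Slater margin, and a lottery over $\pi^0$ and $\pi^1$ shows that $D_\theta^\star\ge0.57\,\gamma^{W+2}$. It suffices to show that $p_1\ge0.4$ forces $p_0\le0.31$ in the stated class.

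*Parts (a) and (b).* Let $W=Lk$ and split the corridor word into segments $w_1,\dots,w_L$ of length $k$. Fix a $k$-window policy. The law of $(a_0,\dots,a_{W+1})$ does not depend on $\mathcal B$. Given the history up to the end of segment $l$, the law of $a_{W+1}$ depends only on $w_l$. Let $\ell_l(w_l)$ be its more likely value, with ties resolved as $0$, and put

$$E^j=\{(w_1,\dots,w_L):\ \ell_l(w_l)=j\text{ for every }l\}.$$

The uniform measures of $E^0$ and $E^1$ have product at most $4^{-L}$. So one of them, say $E^j$, has measure at most $2^{-L}$.

Suppose that $E^j\subseteq\mathcal B$. To reach goal $j$, the agent needs $a_0=j$, some segment with $\ell_l(w_l)\ne j$, and $a_{W+1}=j$. Given the history up to the first such segment, the last event has probability at most $1/2$. Hence $p_j\le\frac12\Pr(a_0=j)$. Since $p_{1-j}\le\Pr(a_0=1-j)$,

$$2p_j+p_{1-j}\le1. \tag{8}$$

Given a set $\Pi'$ of at most $2^L/100$ such policies, let $\mathcal B$ be the union of their small sets. It has measure at most $0.01$, and each member of $\Pi'$ satisfies (8) for some $j$. Any policy whose action law is within $0.01$ in total variation of that of a member satisfies (8) with right side $1.02$. For such a policy, $p_1\ge0.4$ implies $p_0\le0.31$.

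For (a), take $L=\lfloor(H/2-2)/k\rfloor$. Fewer than $2^{k+2}$ distinct windows occur up to the exit. Rounding the action probabilities to multiples of $1/(100(W+2))$ gives a set $\Pi'$ of size at most $(51H)^{2^{k+2}}$ that approximates every $k$-window policy within $0.01$. Here $\log|\Pi'|=O(H/\log^2H)$ while $L=\Omega(H/\log H)$, so $|\Pi'|\le2^L/100$ for large $H$.

For (b), take $L=\lfloor\min\{\beta-3,\,H/2-2\}/k\rfloor$ and let $\Pi'$ be the class itself. It has $2^{O(N\log(N+k))}$ members, which is at most $2^L/100$ for small $c$.

*Part (c).* Take $W=0$ and $\mathcal B=\emptyset$. Let the exit state be observed and uniform on $f^{-1}(a_0)\subset\{0,1\}^d$, where $f(x',x_d)=x_d\oplus f'(x')$ and $f'$ is a random Boolean function.

For a memoryless policy, let $\sigma_j$ be its average probability of playing $j$ on $f^{-1}(j)$. Then $\sigma_0+\sigma_1-1$ is an average of $2^{d-1}$ independent centered variables in $[-1,1]$. It exceeds $0.01$ with probability $e^{-\Omega(2^d)}$. There are $2^{O(c2^d)}$ circuits of size at most $c2^d/d$. So for small $c$, some $f'$ gives $\sigma_0+\sigma_1\le1.01$ for all of them. Since $p_j=\Pr(a_0=j)\,\sigma_j$, Cauchy–Schwarz gives $\sqrt{p_0}+\sqrt{p_1}\le\sqrt{1.01}$. Thus $p_1\ge0.4$ implies $p_0\le0.14$.

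*Part (d).* Take $W=k$ and let $\mathcal B$ contain every word except $0^k$. Let $\pi^j$ play $0$ in the corridor and $j$ elsewhere. Then $p_j(\pi^j)=1$, so the Slater margin and the lower bound on $D_\theta^\star$ still hold. After a safe passage, a $k$-window policy has the same input at the exit whatever $a_0$ was. Hence $p_j\le\Pr(a_0=j)\,\sigma_j$ for some $\sigma_0,\sigma_1\ge0$ with $\sigma_0+\sigma_1=1$, and we conclude as in (c). ∎
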